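# Posterior Sampling at the Cost of Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic methods find the mode of a logistic regression posterior with $\tilde O(n+\sum_i\|x_i\|/\sqrt\lambda)$ accesses to single examples, where $\lambda$ is the precision of the Gaussian prior. Known high-accuracy samplers lose polynomial factors in the dimension or the condition number. We show that sampling has the same cost as optimization, up to logarithms. The guarantee is in relative entropy, holds for every data set, and needs no warm start. When $\|x_i\|^2/\lambda$ is bounded, the running time is nearly linear in the number of nonzero entries of the data. The result extends to all log-linear models with finite label sets, with $\|x_i\|$ replaced by a Gaussian width. The algorithm only simulates labels from the model and never evaluates a partition function or its gradient. For this form of access we prove a lower bound that matches up to logarithmic factors.

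## 1 Introduction

Bayesian logistic regression is a standard test problem for sampling algorithms [5, 7, 15, 22]. Its posterior is strongly log-concave, and its potential is a sum of $n$ terms that each involve one example. For optimization this structure is well understood: with a Gaussian prior of precision $\lambda$, the mode can be found to high accuracy with $\tilde O(n+\sum_i\|x_i\|/\sqrt\lambda)$ single-example steps [1]. To our knowledge, no comparable guarantee has been available for sampling. Lee, Song and Vempala [15] asked whether polynomial dependence on the dimension can be avoided for the logistic loss, and showed that it can for incoherent, well-conditioned data. Lee, Shen and Tian [14] asked whether variance reduction can improve high-accuracy sampling of finite sums. They pointed out that stored gradients make it difficult to identify the stationary distribution.

This paper proves that the logistic posterior can be sampled at the optimization rate, with no assumption on the data. Starting from the prior, our algorithm reaches relative entropy $\epsilon$ after an expected

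$$O\big(S\log^4(S/\epsilon)\big)\ \text{ single-example steps},\qquad S=n+\frac{2}{\sqrt\lambda}\sum_{i=1}^n\|x_i\| .$$

A step on example $i$ takes time proportional to the number of nonzero entries of $x_i$. The same theorem covers multiclass regression and random fields, including models whose normalizing constants cannot be computed but whose labels can be simulated.

The algorithm stores one simulated label for each example and uses it in place of that example's gradient in Hamiltonian dynamics. Unlike stored gradients, these *pseudo-labels* have an explicit equilibrium law. One type of update maintains this law at ordinary velocities. A second type keeps the relative entropy from growing at the very large velocities that can occur after a cold start. We show that the process approaches the posterior in Wasserstein distance, and then convert this into geometric decay of relative entropy.

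Section 2 discusses earlier work and Section 3 collects definitions and known inequalities. Section 4 gives the algorithm, its analysis and the lower bound. Section 5 treats specific models, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

## 2 Related Work

We compare bounds for logistic regression with data matrix $X\in\mathbb R^{n\times d}$. Let $\kappa=1+\|X\|_{\rm op}^2/\lambda$ and $\bar\kappa=1+n\max_i\|x_i\|^2/\lambda$. Then $S=O(n+\sqrt{n\bar\kappa})$.

Among methods that use full gradients, the algorithm of [15] needs $\tilde O(\kappa^{3/2}+\|XX^\top\|_{\infty\to\infty}/\lambda)$ passes over the data. Chen, Chewi, Lu and Zhang [9] need $\tilde O(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ passes for general smooth targets. For condition number at most two, $d^{o(1)}$ gradient queries give constant accuracy if computation between queries is unrestricted [20].

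Among methods that subsample, variance-reduced Langevin and Hamiltonian algorithms [7, 26] depend polynomially on the dimension and the accuracy. The high-accuracy bound $\tilde O(n+\bar\kappa(d+\sqrt{nd}))$ of [14] was improved to $\tilde O(n+\bar\kappa\sqrt{nd})$ by Chen, Chewi, Daskalakis and Rakhlin [8]. Methods for Lipschitz losses [8, 11] avoid polynomial dependence on the dimension, but are quadratic in $\sum_i\|x_i\|/\sqrt\lambda$. For unit-norm examples and $\lambda=1$, these last two bounds are $n^{3/2}d^{1/2}$ and $n^2$, while ours is $n$, up to logarithms. Most of the results above apply to broader classes of potentials than ours.

Several ingredients of our algorithm have precedents. Simulated auxiliary data are used to cancel normalizing constants in [17, 19]. Piecewise deterministic samplers permit exact subsampling [5, 6], non-uniform subsampling [22], and Hamiltonian motion between events [23]. In those samplers an event changes the velocity, whereas our basic event changes only a pseudo-label. Our velocity correction resembles Hessian damping [3] and random gradient extrapolation [13]. Zhao and Zhang [25] select examples in dual coordinate ascent with probability proportional to a constant plus a per-example scale, and use step sizes inversely proportional to that probability. We use this rule with the square-root scale of [1].

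The analysis pairs entropy dissipation with the second derivative of the Wasserstein distance. This technique is due to Lu [16], for underdamped Langevin dynamics. Monmarché and Wang [18] obtained the corresponding entropy decay for exact randomized Hamiltonian Monte Carlo, and showed that it fails for the bouncy particle and zig-zag samplers. Our outer loop is a discrete stochastic localization [10]. Other ways to upgrade Wasserstein guarantees to divergence guarantees appear in [2, 9].

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ is an absolute constant that may change between occurrences. We write $x_\pm=\max(\pm x,0)$ and $\operatorname{clip}_R(x)=\max(-R,\min(R,x))$.

**Definition 1.** Let $Z_i\subset\mathbb R^d$ be a finite set containing $0$, with weights $\nu_i(z)>0$. Its log-partition loss and label distribution are

$$A_i(w)=\log\sum_{z\in Z_i}\nu_i(z)e^{\langle z,w\rangle},\qquad p_i(z\mid w)=\nu_i(z)e^{\langle z,w\rangle-A_i(w)} .$$

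A *simulator call* takes $(i,w)$ and returns an independent draw from $p_i(\cdot\mid w)$.

The gradient and Hessian of $A_i$ are the mean and covariance of $p_i(\cdot\mid w)$. For example, $Z_i=\{0,-y_ix_i\}$ with unit weights gives the logistic loss, and a simulator call is one coin flip.

**Definition 2.** Let $\|x\|_i=\max_{z,z'\in Z_i}\langle z-z',x\rangle$. The *width* of $Z_i$ is $\mathbb E\|\xi\|_i$, where $\xi\sim N(0,I)$.

The diameter of $Z_i$ is at most twice its width. Since $\nabla_w\log p_i(z\mid w)=z-\nabla A_i(w)$, we have

$$|\log p_i(z\mid w)-\log p_i(z\mid \tilde w)|\le\|w-\tilde w\|_i . \tag{1}$$

For a target $\pi$, write $H(\mu)=\mathrm{KL}(\mu\|\pi)$ and $W(\mu)=\frac12W_2^2(\mu,\pi)$. Both are convex under mixtures.

**Proposition 1.** Let $\pi(w)\propto\exp(-\frac12\|w-c\|^2-A(w))$, with $A$ smooth and convex, and let $\bar w$ be its mean.

- (a) $W(\mu)\le H(\mu)$ for every $\mu$.
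- (b) $H(N(c,I))\le\frac12\sup\|\nabla A\|^2$.
- (c) An $L$-Lipschitz function $f$ satisfies $\operatorname{Var}_\pi f\le L^2$ and $\pi(f\ge\mathbb E_\pi f+s)\le e^{-s^2/(2L^2)}$ for $s\ge0$.
- (d) A convex function $f$ satisfies $\mathbb E_\pi f(w-\bar w)\le\mathbb Ef(\xi)$, where $\xi\sim N(0,I)$.
- (e) $\mathrm{KL}(\mu*N(0,I)\,\|\,\pi*N(0,I))\le W(\mu)$.

Parts (a)–(c) are standard consequences of the log-Sobolev inequality [4], and (d) is Hargé's inequality [12]. Part (e) follows by applying joint convexity of relative entropy to an optimal coupling. We also use the existence of optimal transport maps from absolutely continuous laws, and measurable selection of optimal couplings [24].

## 4 Posterior Sampling at the Cost of Optimization

Our goal is to sample from

$$\pi_{\lambda,c}(w)\propto\exp\Big(-\frac\lambda2\|w-c\|^2-\sum_{i=1}^nA_i(w)\Big).$$

This is the posterior of any log-linear model $P(y\mid x,w)\propto e^{\langle\phi(x,y),w\rangle}$ with finitely many labels under the prior $N(c,I/\lambda)$. To see this, take $Z_i=\{\phi(x_i,y)-\phi(x_i,y_i)\}_y$, with multiplicities as weights.

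We are given an upper bound $\omega_i$ on the width of each $Z_i$, and we set

$$a_i=1+2\omega_i/\sqrt\lambda,\qquad S=\sum_{i=1}^na_i .$$

Running times count operations on real numbers, including elementary functions and standard random draws.

### 4.1 Hamiltonian Dynamics with Pseudo-Labels

In this subsection we multiply $w$ and $c$ by $\sqrt\lambda$ and divide $Z_i$ by $\sqrt\lambda$, so that the target is $\pi=\pi_{1,c}$. The only property of $a_i$ that we use is

$$a_i\ge\max\{1,\ \operatorname{diam}Z_i,\ \operatorname{width}Z_i\}. \tag{2}$$

The state is $X=(w,v,z_1,\dots,z_n)$, with velocity $v\in\mathbb R^d$ and pseudo-labels $z_i\in Z_i$. Its reference law is

$$\Pi(X)\propto\pi(w)\,e^{-\|v\|^2/2}\prod_ip_i(z_i\mid w).$$

Between updates the labels stay fixed and

$$\dot w=v,\qquad \dot v=-(w-c)-\sum_iz_i . \tag{3}$$

This is a rotation in phase space. Direct differentiation along it gives

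$$\frac{d}{dt}(-\log\Pi)=2\sum_i\langle\nabla A_i(w)-z_i,\,v\rangle . \tag{4}$$

The label updates will offset (4). Fix $B\ge64$ such that $\vartheta:=SBe^{-B/2}\le1$, and put

$$R_i=Ba_i,\qquad \tau_i=\frac1{100R_i},\qquad \chi_i(x)=\min\{1,e^{|x|/a_i-B}\}.$$

We omit the index $i$ when it is clear. For a proposed label $z'\in Z_i$, define

$$\delta=z'-z_i,\qquad u=\langle\delta,v\rangle,\qquad \eta=u-\tfrac\tau2\|\delta\|^2,\qquad b=\tfrac\tau2\operatorname{clip}_R(\eta).$$

There are two types of move. A move of type $j$ to the label $z'$ occurs at rate $p_i(z'\mid w)\,k_j$.

- **Plain move** ($j=0$): set $z_i\leftarrow z'$. Here $k_0=(1-\chi(u))(R+u)$.
- **Kicked move** ($j=1$): set $z_i\leftarrow z'$ and $v\leftarrow v-\tau\delta$. Here $k_1=\frac2\tau e^{b}$.

Since $\chi(u)=1$ when $|u|\ge R$, and $|b|\le1/200$, we have

$$0\le\tau k_0\le0.02,\qquad 1.99\le\tau k_1\le2.02,\qquad |u-\eta|\le\tau a^2/2\le a/100. \tag{5}$$

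Every move is undone by a move of the same type. A dagger denotes evaluation at this reverse move. Thus $u^\dagger=-u$ for a plain move and $\eta^\dagger=-\eta$ for a kicked move. A kicked move changes $\frac12\|v\|^2$ by $-\tau\eta$.

Start from $w\sim\mu$ with $H(\mu)<\infty$, and draw $(v,z)$ from their conditional law under $\Pi$. Let $P_t$ and $\mu_t$ be the laws of $X_t$ and $w_t$. Define

$$\mu^+=\int_0^\infty e^{-t}\mu_t\,dt,\qquad D=H(\mu)-H(\mu^+)+\vartheta,\qquad \mathcal I=\int_0^\infty e^{-t}\big(\mathrm{KL}(P_t\|\Pi)-H(\mu_t)\big)dt .$$

So $\mathcal I\ge0$ is the average conditional relative entropy of $(v,z)$ given $w$. We write $\widehat{\mathbb E}$ for expectation over an independent time $t\sim\mathrm{Exp}(1)$, the state $X_t$, and a fresh proposal $z'\sim p_i(\cdot\mid w_t)$.

The quantity $(\|w-c\|^2+\|v\|^2)^{1/2}$ grows at a bounded rate along (3). It changes by a bounded amount at each move, and the move rates are bounded. Hence second moments of $X_t$ grow at most polynomially in $t$, which justifies the time integrals below.

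The first lemma shows that relative entropy increases by at most $\vartheta$, and identifies what its decrease controls. Call a measurable function of $(i,t,w,z_i,z')$ *antisymmetric* if it changes sign when $z_i$ and $z'$ are exchanged. Let

$$\tilde k_0=(1-\chi(u))(R-u),\qquad \tilde k_1=\tfrac2\tau e^{(1-\chi(\eta))b},\qquad F=\chi(\eta)(R+|\eta|).$$

**Lemma 1.** For antisymmetric $\zeta_0,\zeta_1$ with values in $[-1,1]$,

$$\mathcal I+\frac1{4800}\sum_i\widehat{\mathbb E}F\ \le\ D+\sum_i\sum_{j=0,1}\widehat{\mathbb E}\big[(k_j+\tilde k_j)\zeta_j+\tilde k_j\zeta_j^2\big]. \tag{6}$$

In particular, $0\le \mathcal I\le D$ and $\sum_i\widehat{\mathbb E}F\le4800D$.

*Proof.* Apply Lemma 4 of the Appendix with $r_j=\tilde k_je^{\zeta_j}$, and average over $T\sim\mathrm{Exp}(1)$. By convexity of $H$, the left side is at least $\mathcal I+H(\mu^+)$. The factor $e^{\zeta_j}$ contributes

$$k_j\zeta_j+\tilde k_j(e^{\zeta_j}-1)\le(k_j+\tilde k_j)\zeta_j+\tilde k_j\zeta_j^2$$

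to the integrand. Let $\Sigma$ be the integrand for example $i$ when $\zeta_0=\zeta_1=0$. Since $\sum_iR_ie^{-B/2}=\vartheta$, it suffices to prove

$$\Sigma\le-F/4800+Re^{-B/2}. \tag{7}$$

We have $\tilde k_0^\dagger=k_0$, so the flow and the plain moves together contribute $2u-k_0+\tilde k_0=2u\chi(u)$.

For the kicked moves, write $s=\tau\eta/2$ and $\chi=\chi(\eta)$. Their contribution is

$$\frac2\tau\Big[e^b\big((2-\chi)b-2s\big)-e^b+e^{(1-\chi)b}\Big]\le\frac{2\chi}\tau\Big[e^b(b-2s-1)+1\Big].$$

Here we used $e^{(1-\chi)b}\le(1-\chi)e^b+\chi$, and the fact that $b\ne s$ implies $\chi=1$. Adding $2\eta\chi=\frac{2\chi}{\tau}\cdot2s$ to the right side gives

$$\frac{2\chi}\tau\Big[(e^b-1)(b-2s)+1+b-e^b\Big]\le-\frac{2\chi}\tau s(e^b-1)\le-\frac12\chi|\eta||b|,$$

because $b$ lies between $0$ and $s$.

By (5), the derivative of $x\chi(x)$ between $u$ and $\eta$ has absolute value at most $2\chi(\eta)(1+|\eta|/a)$. Therefore

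$$\Sigma\le2\tau a\,\chi\,(a+|\eta|)-\tfrac12\chi|\eta||b| .$$

If $|\eta|\ge R/2$, then $|b|\ge\tau R/4$. Using $B\ge64$,

$$\Sigma\le\chi|\eta|\,\tau(4a-R/8)\le-\chi|\eta|/1600\le-F/4800.$$

If $|\eta|<R/2$, then $\chi\le e^{-B/2}$ and $\Sigma+F/4800\le Re^{-B/2}$. This proves (7). ∎

#### 4.1.1 Algorithm

By (5), $k_0+k_1\le204R_i$ in every state. The process can therefore be simulated exactly by thinning, with a fixed distribution over the examples.

> **Algorithm 1: One transition**
>
> **Input:** the current point $w$ and the center $c$.
>
> 1. Draw $v\sim N(0,I)$, $z_i\sim p_i(\cdot\mid w)$ for every $i$, and $T\sim\mathrm{Exp}(1)$.
> 2. Follow (3) until time $T$. At each point of a Poisson process of rate $204BS$:
>    - draw $i$ with probability $a_i/S$, and draw $z'\sim p_i(\cdot\mid w)$;
>    - make the plain move with probability $k_0/(204R_i)$, the kicked move with probability $k_1/(204R_i)$, and otherwise do nothing.
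> 3. Return $w$.

The output has law $\mu^+$, and the expected number of simulator calls is $n+204BS$.

Let $d_i\ge1$ bound the number of coordinates on which $Z_i$ is supported. The complex vector $e^{\mathrm it}(w-c+\sum_iz_i+\mathrm iv)$ is constant between moves. If we store this vector and $\sum_iz_i$, any coordinate of $w$ or $v$ can be read in constant time, and a move changes at most $d_i$ coordinates. The index $i$ is drawn in constant time from an alias table. Apart from simulator calls, a transition therefore takes expected time $O(d+B\sum_ia_id_i)$.

#### 4.1.2 Analysis

We first use Lemma 1 to compare stored labels with fresh ones.

**Lemma 2.** Let $f_i$ be antisymmetric with $|f_i|\le3R_i$, and let $0<\gamma\le1/3$. Then

$$\max\Big\{\Big|\sum_i\widehat{\mathbb E}f_i\Big|,\ \Big|\sum_i\widehat{\mathbb E}\,\tau k_1f_i\Big|\Big\}\le\frac{CD}\gamma+\gamma\sum_i\frac{\widehat{\mathbb E}f_i^2}{R_i}. \tag{8}$$

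If $g_i(z)=g_i(t,w,z)$ takes values in $[0,3R_i]$, then

$$\sum_i\widehat{\mathbb E}g_i(z_i)\le2\sum_i\widehat{\mathbb E}g_i(z')+CD. \tag{9}$$

*Proof.* In (6), take $\zeta_0=-\gamma f/R$ and $\zeta_1=0$. Since $k_0+\tilde k_0=2R(1-\chi(u))$ and $\tilde k_0\le2R$,

$$\sum_i\widehat{\mathbb E}(1-\chi(u))f\le\frac D{2\gamma}+\gamma\sum_i\frac{\widehat{\mathbb E}f^2}R .$$

By (5), $\chi(u)|f|\le6F$, and Lemma 1 bounds the total expectation of $F$ by $CD$.

Next take $\zeta_0=0$ and $\zeta_1=-\gamma\tau f$. We have $\tau|\tilde k_1-k_1|\le\chi(\eta)$ and $\tau^2\tilde k_1\le1/R$. The bracket in (6) is then at most $-2\gamma\tau k_1f+3\gamma F+\gamma^2f^2/R$. This bounds the second sum in (8) from above. Replacing $f$ by $-f$ completes the proof of (8).

For (9), apply (8) with $\gamma=1/9$ to $f=g(z_i)-g(z')$, for which $f^2\le3R\,(g(z_i)+g(z'))$, and rearrange. ∎

Lemma 2 applies only to functions of size $O(R_i)$, whereas log-likelihood ratios can be much larger after a cold start. We place the excess in a potential function. With $\bar w$ the mean of $\pi$, define

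$$\rho_i(z)=\log\frac{p_i(z\mid w)}{p_i(z\mid\bar w)},\qquad \ell_i(z)=\rho_i(z)-\operatorname{clip}_{R_i}(\rho_i(z)),$$

$$Y(\mu)=\sum_i\mathbb E_{w\sim\mu}\,\mathbb E_{z\sim p_i(\cdot\mid w)}\,\ell_i(z)_+,\qquad \Phi(\mu)=W(\mu)+\tfrac14Y(\mu).$$

The point $\bar w$ is used only in the analysis.

**Theorem 1.** For every $\mu$ with $H(\mu)<\infty$, Algorithm 1 satisfies $H(\mu^+)\le H(\mu)+\vartheta$ and

$$2\Phi(\mu^+)\le\Phi(\mu)+C\big(H(\mu)-H(\mu^+)+2\vartheta\big). \tag{10}$$

Moreover, $\Phi(\mu)\le C(S^2H(\mu)+\vartheta)$.

*Proof.* The first claim is $D\ge0$, which is part of Lemma 1.

Let $w^\circ$ be the image of $w_t$ under the optimal transport map from $\mu_t$ to $\pi$. Set

$$\Delta=w_t-w^\circ,\qquad \widehat W=\tfrac12\widehat{\mathbb E}\|\Delta\|^2,\qquad \varphi_i(z)=\log\frac{p_i(z\mid w_t)}{p_i(z\mid w^\circ)} .$$

Then $W(\mu^+)\le\widehat W$ and $\langle\Delta,\delta\rangle=\varphi_i(z')-\varphi_i(z_i)$. Define

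$$G=\sum_i\widehat{\mathbb E}\langle\Delta,\nabla A_i(w_t)-\nabla A_i(w^\circ)\rangle=\sum_i\widehat{\mathbb E}\,q(\varphi_i(z')),\qquad q(x)=x(1-e^{-x}).$$

Both expressions equal the total expected symmetrized relative entropy between $p_i(\cdot\mid w_t)$ and $p_i(\cdot\mid w^\circ)$. Note that $q(x)\ge\frac12\min(x^2,|x|)$ and $q(x)\ge x-1$.

The average of $\delta$ over $z'$ is $\nabla A_i(w_t)-z_i$. Lemma 5 of the Appendix therefore gives

$$3\widehat W+G\le W(\mu)+2\mathcal I+\mathcal N(\varphi),\qquad \mathcal N(\varphi):=\sum_i\widehat{\mathbb E}\big[(1-\tau k_1)(\varphi_i(z')-\varphi_i(z_i))\big]. \tag{11}$$

The functional $\mathcal N$ is linear. Let $\mathcal A_i$ be the event $\|w^\circ-\bar w\|_i>R_i/2$, which is determined by $(t,w_t)$. We split

$$\varphi_i=\ell_i+\psi_i+(\varphi_i-\ell_i)1_{\mathcal A_i},\qquad \psi_i=(\varphi_i-\ell_i)1_{\mathcal A_i^c},$$

and bound the three contributions in turn.

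*The rare part.* Since $w^\circ\sim\pi$, (2) and Proposition 1(c,d) show that $\|w^\circ-\bar w\|_i$ has mean at most $a_i$ and variance at most $a_i^2$. They also give

$$\Pr(\mathcal A_i)\le e^{-(B/2-1)^2/2}\le e^{-2B}.$$

By the Cauchy–Schwarz inequality,

$$\mathcal E:=\sum_i\widehat{\mathbb E}\big[1_{\mathcal A_i}\big(a_i\|\Delta\|+\|w^\circ-\bar w\|_i\big)\big]\le\vartheta\big(1+\widehat W^{1/2}\big). \tag{12}$$

On $\mathcal A_i$, (1) shows that $|\varphi_i|$, $|\ell_i|$ and $1$ are all at most $a_i\|\Delta\|+\|w^\circ-\bar w\|_i$. Hence

$$\mathcal N(\varphi)\le\mathcal N(\psi)+\mathcal N(\ell)+C\mathcal E. \tag{13}$$

*The bounded part.* Off $\mathcal A_i$, (1) gives $|\varphi_i-\rho_i|\le R_i/2$. Consequently

$$|\psi_i|\le\min\{|\varphi_i|,\tfrac32R_i\}.$$

If in addition $\ell_i(z)\ne0$, then $\psi_i(z)$ has the same sign as $\ell_i(z)$ and $|\psi_i(z)|\ge R_i/2$.

Put $g_i=\psi_i^2/R_i$. Then $g_i\le3R_i$ and $g_i\le3q(\varphi_i)$, so (9) yields

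$$\sum_i\widehat{\mathbb E}g_i(z')\le3G,\qquad\sum_i\widehat{\mathbb E}g_i(z_i)\le6G+CD. \tag{14}$$

Apply both bounds in (8), with $\gamma=1/360$, to $f_i=\psi_i(z')-\psi_i(z_i)$. Since $f_i^2/R_i\le2g_i(z')+2g_i(z_i)$, we obtain

$$\mathcal N(\psi)\le G/10+CD. \tag{15}$$

*The large part.* Off $\mathcal A_i$, the inequality $\ell_i>0$ implies $\varphi_i\ge\ell_i+R_i/2$, and hence $\ell_i\le q(\varphi_i)$. Thus

$$Y(\mu^+)=\sum_i\widehat{\mathbb E}\,\ell_i(z')_+\le G+\mathcal E. \tag{16}$$

Similarly, off $\mathcal A_i$, the inequality $\ell_i<0$ implies $\varphi_i\le\ell_i-R_i/2$. Hence

$$e^{(\ell_i)_-}-1\le\frac{2}{R_i}q(\varphi_i)\le \frac{q(\varphi_i)}{32}.$$

Conditionally on $(t,w_t)$, apply the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, with $Q=\prod_ip_i(\cdot\mid w_t)$ and $f=\sum_i\ell_i(z_i)_-1_{\mathcal A_i^c}$. Using $\log x\le x-1$, this gives

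$$\sum_i\widehat{\mathbb E}\,\ell_i(z_i)_-\le \mathcal I+G/32+\mathcal E. \tag{17}$$

Along the flow, the derivative of $\rho_i(z_i)$ is $\langle z_i-\nabla A_i(w),v\rangle$, which is the average of $-u$ over $z'$. Dynkin's formula at an exponential time therefore reads

$$\widehat{\mathbb E}\ell_i(z_i)-\mathbb E_0\ell_i(z_i)=\widehat{\mathbb E}\big[(k_0+k_1)(\ell_i(z')-\ell_i(z_i))-u\,1_{\ell_i(z_i)\ne0}\big],$$

where $\mathbb E_0$ is expectation at time zero. Set $\beta=1-\tau k_1+\frac58\tau(k_0+k_1)$. By (5), $0\le\beta\le0.3$. The last identity gives

$$\mathcal N(\ell)=\sum_i\widehat{\mathbb E}\,\beta\big(\ell_i(z')-\ell_i(z_i)\big)+\frac58\sum_i\tau_i\Big(\mathbb E_0\ell_i(z_i)-\widehat{\mathbb E}\ell_i(z_i)-\widehat{\mathbb E}\,u1_{\ell_i(z_i)\ne0}\Big).$$

The labels are fresh at time zero and $\tau_i\le0.01$. Therefore

$$\mathcal N(\ell)\le0.3\,Y(\mu^+)+0.01\,Y(\mu)+\sum_i\widehat{\mathbb E}\,\ell_i(z_i)_-+\sum_i\widehat{\mathbb E}\,\tau|u|1_{\ell_i(z_i)\ne0}.$$

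Considering $|u|\le R$ and $|u|>R$ separately shows that $\tau|u|\le0.01+2F$. Also $1_{\ell_i(z_i)\ne0}\le g_i(z_i)+1_{\mathcal A_i}$. By (14), (17) and Lemma 1,

$$\mathcal N(\ell)\le0.3\,Y(\mu^+)+0.01\,Y(\mu)+G/10+CD+C\mathcal E. \tag{18}$$

*Conclusion.* Substituting (13), (15) and (18) into (11) leaves $0.8G$ on the left side. By (16),

$$3\widehat W+\tfrac12Y(\mu^+)\le W(\mu)+0.01\,Y(\mu)+CD+C\mathcal E .$$

By (12) and $\vartheta\le1$, the last term is at most $\widehat W+C\vartheta$. This proves (10).

Finally, the arguments for (12) and (16) also apply at the fixed time zero. Since $\nabla^2A_i\preceq a_i^2I$, they give $Y(\mu)\le2S^2W(\mu)+\vartheta(1+W(\mu)^{1/2})$. Proposition 1(a) then proves the last claim. ∎

**Corollary 1.** Run Algorithm 1 a number of times chosen uniformly from $\{m+1,\dots,2m\}$, and let $\mu^*$ be the resulting law. There is an absolute constant $C_1\ge1$ such that

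$$H(\mu^*)\le H(\mu)+2m\vartheta,\qquad W(\mu^*)\le C_1\Big(S^22^{-m}+\frac1m\Big)H(\mu)+C_1\vartheta .$$

*Proof.* Let $H_k$ and $\Phi_k$ be the values after $k$ transitions, so that $H_k\le H_0+k\vartheta$. The numbers $e_k=H_{k-1}-H_k+2\vartheta$ are nonnegative, and $\sum_{k\le2m}e_k\le H_0+4m\vartheta$. By (10),

$$\Phi_k\le2^{-k}\Phi_0+C\sum_{j\le k}2^{j-k-1}e_j.$$

The average of $\Phi_k$ over $m<k\le2m$ is therefore at most $2^{-m}\Phi_0+C(H_0/m+4\vartheta)$. Now use the bound on $\Phi_0$ in Theorem 1 and the convexity of $H$ and $W$. ∎

### 4.2 From Wasserstein Distance to Relative Entropy

Corollary 1 makes $W$ a small fraction of the initial relative entropy. To iterate, we must reduce the relative entropy itself. We do this by revealing the current point through increasingly precise Gaussian observations.

Let $\lambda_j=2^j\lambda$ and $c_0=c$. A *sweep* performs the following two steps for $j=0,\dots,J-1$.

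1. Apply the procedure of Corollary 1 to the current point $w$, with target $\pi_j=\pi_{\lambda_j,c_j}$, after rescaling by $\sqrt{\lambda_j}$.
2. Draw $o_j\sim N(w,I/\lambda_j)$ and set $c_{j+1}=(c_j+o_j)/2$.

The sweep then returns a draw from $N(c_J,I/\lambda_J)$. Since $\lambda_j\ge\lambda$, the original numbers $a_i$ satisfy (2) at every level.

**Lemma 3.** If the input of a sweep has relative entropy $K<\infty$ with respect to $\pi_{\lambda,c}$, then its output has relative entropy at most

$$C_1J\Big(S^22^{-m}+\frac1m\Big)(K+2mJ\vartheta)+C_1J\vartheta+S^22^{-J}.$$

*Proof.* Consider an ideal experiment that draws $w\sim\pi_{\lambda,c}$ once, and then draws conditionally independent $o_j\sim N(w,I/\lambda_j)$. Completing the square shows that the law of $w$ given $o_0,\dots,o_{j-1}$ is $\pi_j$.

In the actual sweep, let $\mu_j$ and $\mu_j^*$ be the laws of $w$ given $o_0,\dots,o_{j-1}$, before and after step 1. Put

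$$K_j=\mathbb E\,\mathrm{KL}(\mu_j\|\pi_j),\qquad L_j=\mathbb E\,\mathrm{KL}\big(\mu_j^**N(0,I/\lambda_j)\,\big\|\,\pi_j*N(0,I/\lambda_j)\big).$$

Apply the chain rule to the pair $(w,o_j)$ in both orders. Together with Corollary 1, this gives

$$L_j+K_{j+1}=\mathbb E\,\mathrm{KL}(\mu_j^*\|\pi_j)\le K_j+2m\vartheta .$$

Hence $K_j\le K+2mJ\vartheta$ for all $j$. Proposition 1(e) and Corollary 1 also give

$$L_j\le C_1(S^22^{-m}+1/m)K_j+C_1\vartheta.$$

Since $0\in Z_i$, we have $\|\sum_i\nabla A_i\|\le S\sqrt\lambda$. Proposition 1(b) then gives $\mathrm{KL}(N(c_J,I/\lambda_J)\|\pi_J)\le S^22^{-J}$.

By the chain rule, the relative entropy between the actual and ideal laws of $(o_0,\dots,o_{J-1},w)$ is at most $\sum_jL_j+S^22^{-J}$. Discarding the observations proves the lemma. ∎

#### 4.2.1 Algorithm

We choose $m$ so that each sweep halves the relative entropy, up to a small additive error.

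> **Algorithm 2: Posterior sampler**
>
> **Input:** $\lambda$, $c$, $\omega_1,\dots,\omega_n$, and $\epsilon\in(0,1/2]$.
>
> 1. Set $J=\lceil\log_2(8S^2/\epsilon)\rceil$ and $m=\lceil4C_1\rceil J$.
> 2. Let $B\ge64$ be the smallest integer with $SBe^{-B/2}\le\epsilon/(16mJ)$.
> 3. Draw $w\sim N(c,I/\lambda)$, perform $J$ sweeps, and return the result.

#### 4.2.2 Analysis

**Theorem 2.** The output law $\hat\pi$ of Algorithm 2 satisfies $\mathrm{KL}(\hat\pi\|\pi_{\lambda,c})\le\epsilon$. Example $i$ receives $O(a_i\log^4(S/\epsilon))$ simulator calls in expectation, for a total of

$$O\Big(\Big(n+\frac1{\sqrt\lambda}\sum_{i=1}^n\omega_i\Big)\log^4\frac S\epsilon\Big).$$

The remaining expected running time is $O\big((d+\sum_ia_id_i)\log^4(S/\epsilon)\big)$.

*Proof.* We have $C_1J\le m/4$ and $S^2\le2^J\le2^{m/4}$. Therefore

$$C_1J\Big(S^22^{-m}+\frac1m\Big)\le\frac m4\,2^{-3m/4}+\frac14\le\frac12 .$$

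By Lemma 3, a sweep takes relative entropy $K$ to at most

$$K/2+2mJ\vartheta+\epsilon/8\le K/2+\epsilon/4.$$

Initially $K\le S^2$, by Proposition 1(b). After $J$ sweeps it is at most $S^22^{-J}+\epsilon/2\le\epsilon$.

There are at most $2mJ^2$ transitions, and $m$, $J$ and $B$ are all $O(\log(S/\epsilon))$. Each transition makes $1+204Ba_i$ calls to example $i$ in expectation. The time bound follows from Section 4.1.1. ∎

**Remark.** Selecting examples uniformly corresponds to replacing every $a_i$ by $\max_ja_j$. The leading term then grows by the factor $n\max_ja_j/\sum_ia_i$, which can approach $n$.

### 4.3 A Matching Lower Bound

We now show that Theorem 2 is optimal up to logarithms for algorithms that access the losses only through simulator calls.

**Theorem 3.** Fix any $\omega_1,\dots,\omega_n\ge15\sqrt\lambda$. Suppose that an algorithm accesses the losses only through simulator calls and reaches relative entropy $1/50$ on every instance with these width bounds. Then it makes $\Omega(S/\log^{3/2}S)$ calls in expectation on some instance.

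*Proof.* Take $\lambda=1$ and $c=0$. Let $K_i\ge1$ be the largest integer with $12K_i\sqrt{2\log(K_i+1)}\le\omega_i$, and set $d=\sum_iK_i$. Then $d\le S$ and $d=\Omega(S/\sqrt{\log S})$.

Index the coordinates by pairs $(i,k)$ with $k\le K_i$. For signs $s_{ik}\in\{\pm1\}$, let

$$Z_i=\{0\}\cup\{6K_is_{ik}e_{ik}:k\le K_i\}.$$

The usual bound on Gaussian maxima shows that $Z_i$ has width at most $\omega_i$. Give weight one to each nonzero point. Choose the weight of $0$ so small that $\mathbb E_\pi p_i(0\mid w)\le1/2$. This is possible by dominated convergence, and by symmetry the choice need not depend on the signs.

Integration by parts gives $\mathbb E_\pi w=-\sum_i\mathbb E_\pi\nabla A_i(w)$. By symmetry within each block, $\mathbb E_\pi[s_{ik}w_{ik}]\le-3$. The variance is at most one, so Cantelli's inequality gives $\pi(s_{ik}w_{ik}\ge0)\le1/10$. By Pinsker's inequality, the output of the algorithm thus determines each sign with error probability at most $1/5$.

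Now draw the signs independently and uniformly. By Fano's inequality, their mutual information with the output is at least $0.19d$.

Condition on the internal randomness of the algorithm. Each reply takes one of at most $2d+1$ values, and earlier replies determine whether another call is made. If $N$ is the number of calls, the replies therefore have entropy at most $\mathbb E[N]\log(2d+1)$. Hence $\mathbb E[N]\ge0.19d/\log(2d+1)$. ∎

## 5 Applications

### 5.1 Logistic Regression

For $y_i\in\{\pm1\}$, take $Z_i=\{0,-y_ix_i\}$ and $\omega_i=\|x_i\|$. Examples with $x_i=0$ can be discarded. A simulator call requires one sparse inner product, so Theorem 2 gives the following bound.

**Corollary 2.** For every data set, the logistic regression posterior with prior $N(c,I/\lambda)$ can be sampled to relative entropy $\epsilon$ in expected time

$$O\Big(\Big(d+\sum_{i=1}^n\operatorname{nnz}(x_i)\Big(1+\frac{\|x_i\|}{\sqrt\lambda}\Big)\Big)\log^4\frac S\epsilon\Big).$$

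If $\|x_i\|^2=O(\lambda)$, this is $\tilde O(d+\operatorname{nnz}(X))$, although the condition number can be of order $n$. The data may be separable, imbalanced or highly correlated.

### 5.2 Multiclass Logistic Regression

With $K$ classes, take $Z_i=\{(e_k-e_{y_i})\otimes x_i:k\le K\}$. Its width is at most $2\|x_i\|\sqrt{2\log K}$. The sampler therefore makes

$$\tilde O\Big(n+\sqrt{\frac{\log K}\lambda}\sum_i\|x_i\|\Big)$$

steps, and a step on example $i$ costs $O(K\operatorname{nnz}(x_i))$.

### 5.3 Random Fields

Consider $n$ observations of an Ising model with $N$ vertices and $M$ unknown edge weights. The feature vectors have norm $\sqrt M$ and there are at most $2^N$ of them, so we may take $\omega_i=3\sqrt{MN}$. The posterior can then be sampled with $\tilde O(n+n\sqrt{MN/\lambda})$ simulated configurations and no evaluation of the partition function. As with the exchange algorithm [19], this is useful when the model itself can be simulated efficiently.

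## 6 Conclusion

We showed that the posterior of logistic regression can be sampled to high accuracy, from a cold start, at the accelerated rate known for computing its mode. For general log-linear models the cost is governed by the sum of the Gaussian widths of the examples, and this is optimal up to logarithms under simulator access.

The proof uses the log-partition form of the losses, so it does not cover arbitrary smooth convex finite sums. The lower bound does not apply to algorithms that read the feature sets directly. We have not optimized the constants or logarithmic factors, and we have not evaluated the method experimentally.

## Appendix

We use the notation of Section 4.1. The first lemma is a form of the standard time-reversal inequality for entropy production [21].

**Lemma 4.** Let $r_0,r_1$ be bounded nonnegative measurable functions of $(t,X,i,z')$. Suppose that $r_j^\dagger/k_j$ is bounded away from zero and infinity wherever $k_j>0$. Then for every $T\ge0$,

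$$\mathrm{KL}(P_T\|\Pi)\le H(\mu)+\int_0^T\sum_i\mathbb E\Big[2u-k_1\tau\eta+\sum_{j=0,1}\Big(k_j\log\frac{k_j}{r_j^\dagger}-k_j+r_j\Big)\Big]dt .$$

The expectation is over $X_t$ and $z'\sim p_i(\cdot\mid w_t)$, and the logarithmic term is zero where $k_j=0$.

*Proof.* A path on $[0,T]$ is described by its initial state and the time, index, type and new label of each move. Moves with $z'=z_i$ are included. With respect to Lebesgue and counting measure, its density is

$$P_0(X_0)\prod_{\text{moves}}p_i(z'\mid w)k_j\cdot\exp\Big(-\int_0^T\sum_{i,j}\mathbb E_{z'}k_j\,dt\Big).$$

The same path can be described by its final state and the old label at each move. For fixed times and labels, the map $(w_0,v_0)\mapsto(w_T,v_T)$ is a composition of rotations and translations. The two descriptions therefore have the same reference measure, and $P_T$ has a density.

Now start a second process from $P_T$ at time $T$. Let it follow (3) backward and make moves at rates $p_i(\cdot\mid w)r_j$. It gives the same path the density

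$$P_T(X_T)\prod_{\text{moves}}p_i(z_i\mid w)r_j^\dagger\cdot\exp\Big(-\int_0^T\sum_{i,j}\mathbb E_{z'}r_j\,dt\Big).$$

By (4) and the change in kinetic energy at a kick,

$$\log\frac{\Pi(X_0)}{\Pi(X_T)}=\int_0^T\sum_i2\,\mathbb E_{z'}u\,dt+\sum_{\text{moves}}\Big(\log\frac{p_i(z_i\mid w)}{p_i(z'\mid w)}-j\tau\eta\Big).$$

The logarithm of the ratio of the two path densities is consequently

$$\log\frac{P_0}\Pi(X_0)-\log\frac{P_T}\Pi(X_T)+\sum_{\text{moves}}\Big(\log\frac{k_j}{r_j^\dagger}-j\tau\eta\Big)+\int_0^T\sum_i\mathbb E_{z'}\Big[2u+\sum_j(r_j-k_j)\Big]dt .$$

Its expectation under the forward law is a relative entropy, so it is nonnegative. All terms except possibly the second are integrable, which forces $\mathrm{KL}(P_T\|\Pi)<\infty$. Replacing the sum over moves by its compensator and using $\mathrm{KL}(P_0\|\Pi)=H(\mu)$ proves the lemma. ∎

The next lemma is a counterpart of the Wasserstein acceleration inequality of [16]. We prove it by a direct coupling, which needs no smoothness of the densities.

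**Lemma 5.** Let $w^\circ$, $\Delta$ and $\widehat W$ be as in the proof of Theorem 1. Then

$$3\widehat W\le W(\mu)+2\mathcal I-\sum_i\widehat{\mathbb E}\big\langle\Delta,\ z_i+\tau k_1\delta-\nabla A_i(w^\circ)\big\rangle .$$

*Proof.* Write $\mathcal W(t)=W(\mu_t)$ and $U=-\log\pi$. In this proof, constants in $O(\cdot)$ may depend on the instance and polynomially on $t$. They disappear in the final limit. The moment bounds imply that $\mathcal W$ is locally Lipschitz, with polynomially bounded derivative.

The velocity is the sum of its initial value, a martingale with bounded jumps at bounded rates, and the integral of

$$\Gamma(X_t)=-(w_t-c)-\sum_i\big(z_i+\mathbb E_{z'}[\tau k_1\delta]\big).$$

The map $t\mapsto\Gamma(X_t)$ is continuous in $L^2$. Hence the remainder $e_h=w_{t+h}-w_t-hv_t$ is $O(|h|^{3/2})$ in $L^2$, for either sign of $h$. For $0<h\le1$, the conditional mean $\mathbb E[e_h\mid X_t]$ is $O(h^2)$ in $L^2$, and equals $\frac{h^2}2\Gamma(X_t)+o(h^2)$ as $h\downarrow0$.

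Fix $t$. Conditionally on $w_t$, couple $v_t$ optimally with $v^\circ\sim N(0,I)$. Proposition 1(a) for the standard Gaussian gives

$$\mathbb E\|v_t-v^\circ\|^2\le2\big(\mathrm{KL}(P_t\|\Pi)-H(\mu_t)\big). \tag{19}$$

The vector $v^\circ$ is independent of $w_t$. Thus $\mathbb E\langle\Delta,v^\circ\rangle=0$ and $(w^\circ,v^\circ)\sim\pi\otimes N(0,I)$.

Let $w_h^\circ$ follow the exact Hamiltonian dynamics of $U$ from this pair. Then $w_h^\circ\sim\pi$. Since $\nabla U$ is Lipschitz,

$$w_h^\circ=w^\circ+hv^\circ-\tfrac{h^2}2\nabla U(w^\circ)+O(|h|^3)\quad\text{in }L^2.$$

Coupling $w_{t+h}$ with $w_h^\circ$ gives

$$\mathcal W(t+h)\le\mathcal W(t)+h\,\mathbb E\langle\Delta,v_t\rangle+\mathbb E\langle\Delta,e_h\rangle+\frac{h^2}2\mathbb E\big[\|v_t-v^\circ\|^2+\langle\Delta,\nabla U(w^\circ)\rangle\big]+O(|h|^{5/2}). \tag{20}$$

Using both signs of $h$ shows that $\mathcal W'(t)=\mathbb E\langle\Delta,v_t\rangle$ at every $t>0$ where the derivative exists. At $t=0$ this inner product has mean zero, so $\mathcal W(h)\le\mathcal W(0)+O(h^2)$. For $h>0$, integration by parts now gives

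$$\begin{aligned}\int_0^\infty e^{-t}\big[\mathcal W(t+h)-\mathcal W(t)-h\mathcal W'(t)\big]dt&=(e^h-1-h)\widehat W+h\mathcal W(0)-\int_0^he^{h-t}\mathcal W(t)\,dt\\&\ge(e^h-1-h)\big(\widehat W-\mathcal W(0)\big)-O(h^3).\end{aligned}$$

By (20), the bracket on the left is at most $h^2$ times a polynomial in $t$. Divide by $h^2/2$ and let $h\downarrow0$. The reverse Fatou lemma, (19) and (20) yield

$$\widehat W-W(\mu)\le2\mathcal I+\widehat{\mathbb E}\langle\Delta,\Gamma(X_t)+\nabla U(w^\circ)\rangle .$$

Finally, substitute $\nabla U(w^\circ)=w^\circ-c+\sum_i\nabla A_i(w^\circ)$ and use $\widehat{\mathbb E}\|\Delta\|^2=2\widehat W$. ∎
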